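# THE SHARP LABEL COST OF SELECTIVE PREDICTION UNDER DENSITY-RATIO SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case risk and coverage of a fixed selective predictor under a shift $1/\Gamma\le dQ/dP\le\Gamma$ are known exactly. We determine how many more labels it takes to *train* a predictor that keeps selective risk $\alpha$ and coverage $c$ under every such shift. In realizable classification with $\alpha\le1/10$ and $c\ge1/2$, the worst-case multiplier on the number of labels is, up to universal constants,

$$\Gamma\Big(1+\min\Big\{\frac{\log\Gamma}{\log(1/(1-c))},\ \frac{1-c}{\alpha}\Big\}\Big).$$

The multiplier is $\Gamma$ without abstention and $\Gamma\log\Gamma$ at fixed partial coverage and small risk. For small risk the formula extends down to coverage $2/\Gamma$, where it reaches $\Gamma^2\log\Gamma$. The upper bound comes from a black-box reduction that does not require realizability. It turns any learner that would succeed if retrained on each shifted population in a constant-factor larger set into one that succeeds on all shifts at once, using source data only. The lower bound uses cliques of a random graph and applies to every learner. At coverage at least $1/2$, unlabeled source data cannot remove the logarithm, whereas adding unlabeled deployment data always does.

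## 1 INTRODUCTION

A selective predictor is judged by how often it answers, its *coverage*, and by how often its answers are wrong, its *selective risk* (Chow, 1970; El-Yaniv & Wiener, 2010). Both can deteriorate when deployment reweights the training population. Anonymous (2027) computes this deterioration exactly for normalized density ratios in $[1/\Gamma,\Gamma]$ and calibrates a threshold accordingly. There the predictor and its confidence score are given. If no threshold meets the required risk and coverage, they have to be trained again.

The envelope shows what the new training must accomplish. Suppose that the requirement is coverage $0.9$ at selective risk $0.01$. Without shift, one may abstain on source mass $0.1$ and err on source mass $0.009$. With $\Gamma=10$, the corresponding operating point has masses $0.01$ and $0.0009$. Both must shrink tenfold. For a classifier that always answers, optimal error decays as $1/n$, so the cost is of the order of ten times the labels. A selective learner, however, may owe its accuracy to the inputs it declines, and it must now answer most of those. The classical bounds only place the cost between $\Gamma$ and order $\Gamma/\alpha$.

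This leads to the question: *how many more source labels does it take to keep a given risk and coverage under an unknown bounded shift?*

We make three contributions.

- **The exact price of shift.** We determine the worst-case label multiplier up to universal constants (Theorem 1). At fixed partial coverage and small risk it is $\Theta(\Gamma\log\Gamma)$. It stays bounded as $\alpha\to0$, yet is of larger order than for ordinary classification.
- **An optimal reduction.** ANCHORED-VOTE builds a robust predictor and score from $O(\log\Gamma)$ calls to a selective learner, each using $O(\Gamma)$ times the original sample size (Theorem 2 and Corollary 1). For some classes, no method can use fewer labels by more than a constant factor (Theorem 3).
- **The value of unlabeled data.** For $c\ge1/2$, the price is unchanged when the source input distribution is known. It falls to $\Theta(\Gamma)$ when unlabeled inputs from both populations are available (Theorem 4).

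## 2 Related Work

**Selective prediction and its sample complexity.** Learning without abstention is governed by the VC dimension (Ehrenfeucht et al., 1989; Haussler et al., 1994). Learning without errors (Rivest & Sloan, 1988; El-Yaniv & Wiener, 2010) is governed by the star number (Hanneke, 2016). The closest work between these extremes is Jiang (2026), which determines the minimax risk of every binary class at every confidence threshold, without shift. It also uses flag complexes of large systole to show that no parameter independent of the sample size describes these rates uniformly. The idea that clique classes can be easy at one sample size and hard at another thus already appears there. We determine how quickly such a change can occur. This requires a general upper bound and graphs with large common neighborhoods.

**Abstention under distribution shift.** Anonymous (2027) and Liu et al. (2026) certify thresholds of a given score under bounded density ratios. Goldwasser et al. (2020), Kalai & Kanade (2021), and Klivans et al. (2026) learn under arbitrary covariate shift. They use unlabeled deployment data and control abstention on the source, whereas we require coverage on the deployment population. Like Kalai & Kanade (2021), we first fix a classifier and then learn where to reject it. Theorem 4 uses discrepancy minimization (Mansour et al., 2009).

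**Boosting and robust optimization.** Training on the mistakes of an earlier model goes back to Schapire (1990). Our capped weights and potential are those of MadaBoost (Domingo & Watanabe, 2000; see also Kalai & Kanade, 2009). General reductions from robust to ordinary learning (Chen et al., 2017; Zhai et al., 2021) use a number of rounds polynomial in the inverse additive accuracy, which here would be polynomial in $1/\alpha$. Our reduction controls errors and abstentions on their separate scales, in a number of rounds that does not depend on $\alpha$.

## 3 Problem and Scope

Let $(X,Y)\sim P$. A selective predictor is a map $g:\mathcal X\to\mathcal Y\cup\{\perp\}$, where $\perp$ denotes abstention. It *misses* an example if it errs or abstains. Its coverage, error mass, and miss mass under $Q$ are

$$C_Q(g)=Q\big(g(X)\ne\perp\big),\qquad e_Q(g)=Q\big(g(X)\notin\{Y,\perp\}\big),\qquad u_Q(g)=Q\big(g(X)\ne Y\big).$$

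Following Anonymous (2027), let $\mathcal Q_\Gamma(P)$ be the set of probability distributions with $1/\Gamma\le dQ/dP\le\Gamma$. Write $C_\Gamma=\inf_QC_Q$ and $R_\Gamma=\sup_Qe_Q/C_Q$, with $Q$ ranging over this set.

A learner is a possibly randomized map from an i.i.d. sample of $P$ to a selective predictor $\hat g$. It *attains $(\alpha,c)$ on $Q$* if

$$\mathbb E\,C_Q(\hat g)\ge c,\qquad \mathbb E\,e_Q(\hat g)\le\alpha\,\mathbb E\,C_Q(\hat g),\tag{1}$$

where the expectation is over training. A deployment query is then answered with probability at least $c$, and an answer is wrong with conditional probability at most $\alpha$. Corollary 1 and Theorem 3 also treat high-probability guarantees on $(R_\Gamma,C_\Gamma)$.

A distribution is *realizable* by a class $\mathcal H$ if $Y=h(X)$ almost surely for some $h\in\mathcal H$. For such distributions, joint shift and covariate shift coincide.

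**Definition 1 (Price of shift).** Fix $(\alpha,c)$. Let $n_{\mathcal H}(\Gamma)$ be the least $n\ge1$ for which some learner with $n$ examples attains $(\alpha,c)$ on every $Q\in\mathcal Q_\Gamma(P)$, for every realizable $P$. The price of shift is

$$\Pi(\Gamma,\alpha,c)=\sup_{\mathcal H}\ \frac{n_{\mathcal H}(\Gamma)}{n_{\mathcal H}(1)},$$

where the supremum is over binary classes of finite VC dimension.

Logarithms are natural, and all constants in $O(\cdot)$, $\Omega(\cdot)$, and $\asymp$ are universal. We make the usual measurability assumptions.

## 4 The Exact Price of Shift

Define

$$\Lambda=\min\Big\{\frac{\log\Gamma}{\log(1/(1-c))},\ \frac{1-c}{\alpha}\Big\},\qquad\text{with }\Lambda=0\text{ at }c=1.$$

**Theorem 1 (Sharp label cost).** *Let $\Gamma\ge1$ and $0<\alpha\le1/10$. Suppose that either*

*(i) $1/2\le c\le1$, or*

*(ii) $2/\Gamma\le c\le1/2$ and $\alpha\le10^{-4}c/\log\Gamma$.*

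*Then*

$$\Pi(\Gamma,\alpha,c)\asymp\Gamma\,(1+\Lambda).\tag{2}$$

*Proof idea.* The first term in $\Lambda$ counts how many times an abstention region must shrink by the factor $1-c$ in order to shrink by $\Gamma$. Section 5 pays $O(\Gamma)$ times the original sample size for each step. Section 6 constructs a class in which each step forces the learner to risk another error. The full proof is in Section A.6.

For large $\Gamma$, Equation (2) has the following special cases.

| Coverage requirement | Risk target | Order of the price |
|---|---|---|
| $1-c\le\max\{\alpha,1/\Gamma\}$ | any $\alpha\le1/10$ | $\Gamma$ |
| $1/2\le c\le0.9$ | any $\alpha\le1/10$ | $\Gamma\min\{\log\Gamma,1/\alpha\}$ |
| $2/\Gamma\le c\le1/2$ | as in (ii) | $\Gamma\log\Gamma/c$ |

For comparison, the classical arguments give the following.

**Proposition 1 (VC bounds).** *Let $c\ge1/2$, $\alpha\le1/10$, and $\omega=(1-c)/2+\alpha c$. Suppose that $\mathcal H$ has VC dimension $d$ and contains two distinct hypotheses that agree somewhere. Then*

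$$\frac{\Gamma d}{100\,\omega}\le n_{\mathcal H}(\Gamma)\le\frac{\Gamma d}{\alpha}.$$

*The lower bound holds even if the learner knows both input marginals.*

These bounds match when $1-c=O(\alpha)$. They are far apart when abstentions are tolerated much more readily than errors, which is the usual reason to predict selectively.

## 5 Robust Training by Anchored Voting

**Sampling from a reweighted source.** Fix an integer $K\ge1$ and a weight function $V:\mathcal X\times\mathcal Y\to[0,1]$. Draw $Z_0,\ldots,Z_K$ from $P$, and mark each $Z_i$ with $i\ge1$ independently with probability $V(Z_i)$. Return the first marked example, or $Z_0$ if there is none. Denote the law of the result by $P[V]$.

**Lemma 1 (Bounded reweighting).** *The density of $P[V]$ with respect to $P$ lies between $V/(\mathbb E_PV+1/K)$ and $K+1$.*

**Algorithm 1** ANCHORED-VOTE

**Input:** a learner $\mathcal A$ using $m$ examples, a miss level $\rho\in(0,1/4]$, and an integer $K\ge8$.

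Set $\eta=\frac12\log\frac{3}{10\rho}$ and $T=\lceil20\log(K/\rho)/\eta\rceil$. A *pass with anchor* $B\subseteq\mathcal X\times\mathcal Y$ trains predictors $g_1,\ldots,g_T$ in turn. Let $F_t(x,y)$ be the number of $g_1,\ldots,g_t$ that miss $(x,y)$, and put

$$v_t=\eta\Big(F_t-\frac{2t}5-\frac T{20}\Big),\qquad W_t=\min\{1,e^{v_{t-1}+\eta}\}.$$

The predictor $g_t$ is the output of $\mathcal A$ on $m$ fresh draws from

$$Q_t=\tfrac34P[W_t]+\tfrac18P[\mathbb I_B]+\tfrac18P.\tag{3}$$

1. Run a pass with empty anchor. Let $f(x)$ be the label with the most votes, breaking ties arbitrarily.
2. Run a new pass with anchor $B=\{(x,y):f(x)\ne y\}$. Let $s(x)$ be the fraction of its predictors that output $f(x)$.
3. Return the predictor $\hat g$ that answers $f(x)$ if $s(x)>1/2$ and abstains otherwise.

**Theorem 2 (From retraining to robustness).** *Let $P$ and $\mathcal Y$ be arbitrary. Suppose that, for every $Q\in\mathcal Q_K(P)$, the output of $\mathcal A$ on $m$ examples from $Q$ satisfies $\mathbb E\,e_Q\le\epsilon$ and $\mathbb E\,u_Q\le\rho$. Then Algorithm 1 uses*

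$$2Tm(K+1)=O\Big(mK\Big(1+\frac{\log K}{\log(1/\rho)}\Big)\Big)$$

*source examples, and its output satisfies*

$$\mathbb E\,e_P(\hat g)\le128\,\epsilon/K,\qquad\mathbb E\,u_P(\hat g)\le56\,\rho/K.\tag{4}$$

*In particular, for $K=\lceil128\Gamma\rceil$,*

$$\mathbb E\sup_{Q\in\mathcal Q_\Gamma(P)}e_Q(\hat g)\le\epsilon,\qquad\mathbb E\sup_{Q\in\mathcal Q_\Gamma(P)}u_Q(\hat g)\le\rho.$$

*Proof idea.* The first component of Equation (3) makes a majority of each pass correct outside a set of expected mass $O(\rho/K)$. This controls abstention, but $\rho$ may be far larger than $\epsilon$. The second component keeps the mistakes of $f$ magnified by a factor of order $K$ throughout the second pass. Each voter therefore repeats these mistakes on source mass only $O(\epsilon/K)$. A final error needs a majority of voters, so their errors are averaged and do not accumulate.

**Corollary 1 (Uniform high-probability guarantee).** *Assume the hypothesis of Theorem 2 with $K=\lceil2^{13}\Gamma\rceil$, and let $\delta\in(0,1)$. Run Algorithm 1 independently $\lceil32\log(1/\delta)\rceil$ times, and answer only when a strict majority of runs gives the same label. With probability at least $1-\delta$,*

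$$C_\Gamma\ge1-\rho,\qquad R_\Gamma\le\epsilon/(1-\rho).$$

**Starting from low coverage.** Theorem 2 needs a miss level of at most $1/4$. Repeatedly retraining on the unanswered inputs provides it.

**Lemma 2 (Coverage amplification).** *Suppose that a learner with $m$ examples attains $(\alpha,c)$ on $P$ for every realizable $P$. Then a learner with $O(m/c)$ examples has $\mathbb E\,e_P\le\alpha$ and $\mathbb E\,C_P\ge19/20$ for every realizable $P$.*

## 6 Necessity of the Logarithm

For a finite graph $G$, let the inputs be its vertices together with one extra point $*$. Let $\mathcal H_G$ consist of the indicators of the cliques of $G$, including the empty clique. A positive example rules out all its non-neighbors and leaves its neighbors uncertain.

**Theorem 3 (Hard classes).** *Assume the conditions of Theorem 1, and let $\Lambda$ exceed a sufficiently large universal constant. There is a finite graph $G$ such that*

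$$n_{\mathcal H_G}(1)\le2/\alpha,\qquad n_{\mathcal H_G}(\Gamma)=\Omega(\Gamma\Lambda/\alpha).$$

*For $c\ge1/2$, the lower bound holds even if the source input marginal is known. It then also holds when Equation (1) is replaced by the requirement that $R_\Gamma\le\alpha$ and $C_\Gamma\ge c$ with probability at least $0.9$.*

*Proof idea.* In a suitable random graph, every small vertex set can be ordered so that each vertex has few later neighbors. A learner can abstain on the later neighbors of the first positive vertex and answer zero elsewhere. It risks only one leave-one-out error. However, cliques of size $k\asymp\Lambda$ still have common neighborhoods of source mass at least $1/\Gamma$, and a shift can move most of the traffic there. A robust learner must answer on these common neighbors, which it cannot distinguish from unseen members of the clique. It therefore risks about $k$ errors, each magnified by $\Gamma$.

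The difficulty is that the learner does not know where it will have to answer. Deployment inputs supply this information.

**Theorem 4 (Value of unlabeled data).** *Let $c\ge1/2$ and $\alpha\le1/10$. Give the learner in the numerator of Definition 1 additional information, and keep the denominator unchanged.*

*(a) If it knows $P_X$, the price remains of order $\Gamma(1+\Lambda)$.*

*(b) If it receives sufficiently large finite unlabeled samples from $P_X$ and $Q_X$, the price is of order $\Gamma$.*

*Proof idea.* Part (a) follows from Theorem 3. For (b), reweight a pool of source inputs so that it agrees with the deployment inputs on every error and abstention function that the base learner could produce. A single training run on the reweighted pool then suffices.

## 7 Discussion and Conclusion

Keeping a selective predictor's risk and coverage under bounded shift costs nearly linearly many more labels, at any fixed coverage and however small the risk target. The logarithmic excess over ordinary classification is unavoidable. It disappears if the predictor almost never abstains, or, for $c\ge1/2$, if unlabeled inputs from both populations are available. Algorithm 1 outputs a classifier and a score, so its threshold can subsequently be certified by the method of Anonymous (2027).

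**Limitations.** The price is a worst case over classes, and the hard class depends on $(\Gamma,\alpha,c)$. The constants are large and have not been optimized. For $c<1/2$ outside condition (ii), we prove the upper bound $O(\Gamma\log(2\Gamma)/c)$ but no matching lower bound. Theorem 2 does not assume realizability, but its hypothesis covers label-dependent reweightings and so permits little label noise. Voting also relies on each example having a single correct label.

## A Deferred Proofs

Throughout, $\lambda=\min\{1-c,1/2\}$.

### A.1 VC bounds

*Proof of Proposition 1.* The one-inclusion learner never abstains and has expected source error at most $d/(n+1)$ on every realizable distribution (Haussler et al., 1994). Its deployment error is at most $\Gamma$ times as large, so $n=\lfloor\Gamma d/\alpha\rfloor$ suffices.

For the lower bound, choose a point $x_0$ and $d'=\max\{d-1,1\}$ further points shattered by hypotheses that agree at $x_0$. Set $\Gamma'=\Gamma$ if $\Gamma\ge4$, and $\Gamma'=1$ otherwise. Give each of the $d'$ points mass $5\omega/(2d')$ under $Q$ and $5\omega/(2d'\Gamma')$ under $P$, and put the remaining mass on $x_0$. Since $\omega\le0.3$, we have $Q(x_0)\ge1/4$, and hence $Q\in\mathcal Q_\Gamma(P)$. The marginals do not depend on the target.

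Replace abstentions by fair guesses. Under Equation (1), the resulting expected error is at most $\omega$. For uniformly random labels on the $d'$ points, an unseen point is misclassified with probability $1/2$. Therefore

$$\omega\ge\frac{5\omega}4\Big(1-\frac{5n\omega}{2d'\Gamma'}\Big),$$

which gives $n\ge2d'\Gamma'/(25\omega)\ge\Gamma d/(100\omega)$. □

### A.2 Anchored voting

*Proof of Lemma 1.* With $\mu=\mathbb E_PV$, the density is

$$V\sum_{i=0}^{K-1}(1-\mu)^i+(1-\mu)^K\le K+1.$$

Since $(1-\mu)^K\le1/(1+K\mu)$, the geometric sum is at least $1/(\mu+1/K)$. □

*Proof of Theorem 2.* The density of $Q_t$ lies between $1/8$ and $\frac78(K+1)+\frac18\le K$. Thus $Q_t\in\mathcal Q_K(P)$, and the hypothesis on $\mathcal A$ applies conditionally on all earlier training. By Lemma 1, every event $E$ satisfies

$$\mathbb E_P[W_t\mathbb I_E]\le\tfrac43\big(\mathbb E_PW_t+1/K\big)Q_t(E),\qquad P(B\cap E)\le8\big(P(B)+1/K\big)Q_t(E).\tag{5}$$

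Consider either pass. Let $\psi(v)=e^v$ for $v\le0$ and $\psi(v)=1+v$ for $v\ge0$. This function is convex, with $\psi'(v)=\min\{1,e^v\}$. Let $I_t$ indicate that $g_t$ misses, so that $v_t=v_{t-1}-2\eta/5+\eta I_t$. Monotonicity of $\psi'$ gives

$$\psi(v_t)-\psi(v_{t-1}-2\eta/5)\le\eta I_t\,\psi'(v_{t-1}+\eta)=\eta I_tW_t,$$

$$\psi(v_{t-1})-\psi(v_{t-1}-2\eta/5)\ge\tfrac25\eta\,\psi'(v_{t-1}-\eta)\ge\tfrac25\eta e^{-2\eta}W_t=\tfrac43\rho\eta W_t.$$

Subtract the second inequality from the first and integrate under $P$. By Equation (5), the conditional expectation of $\mathbb E_P[W_tI_t]$ is at most $\frac43\rho(\mathbb E_PW_t+1/K)$. The expected potential therefore grows by at most $4\rho\eta/(3K)$ per round, and

$$\mathbb E\,\mathbb E_P\psi(v_T)\le e^{-\eta T/20}+\frac{4\rho\eta T}{3K}.$$

Where $F_T\ge T/2$, we have $\psi(v_T)\ge1+\eta T/20$. Markov's inequality and the choice of $T$ yield

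$$\mathbb E\,P(F_T\ge T/2)\le\frac\rho K+\frac{80\rho}{3K}\le\frac{28\rho}K.\tag{6}$$

The classifier $f$ is correct wherever the first pass has $F_T<T/2$. Its mistake set $B$ therefore has $\mathbb E\,P(B)\le28\rho/K\le7/K$. If $\hat g$ misses an example outside $B$, the second pass has $F_T\ge T/2$ there. Hence $\mathbb E\,u_P(\hat g)\le56\rho/K$.

If $\hat g$ errs on an example, that example lies in $B$ and more than half of the second-pass predictors err on it. The second inequality in Equation (5) gives

$$\mathbb E\,e_P(\hat g)\le\frac2T\sum_{t=1}^T\mathbb E\,P\big(B\cap\{g_t\text{ errs}\}\big)\le16\,\epsilon\,\big(\mathbb E\,P(B)+1/K\big)\le\frac{128\epsilon}K.$$

This proves Equation (4). The sample bound follows from $\eta\ge\frac1{16}\log(1/\rho)$ for $\rho\le1/4$. The last assertion follows from $Q\le\Gamma P$. □

*Proof of Corollary 1.* Call a run good if $e_P\le\epsilon/(4\Gamma)$ and $u_P\le\rho/(4\Gamma)$. By Equation (4) and Markov's inequality, each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ of the $J$ runs are good, except with probability $e^{-J/32}\le\delta$.

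On this event, an error of the vote is an error of at least $J/4$ good runs, and likewise for a miss. The vote therefore has $e_P\le\epsilon/\Gamma$ and $u_P\le\rho/\Gamma$. Every $Q\in\mathcal Q_\Gamma(P)$ then has $e_Q\le\epsilon$ and $C_Q\ge1-\rho$. □

*Proof of Lemma 2.* Start by abstaining everywhere, and perform $J=\lceil8/c\rceil$ stages. At each stage, draw $160m$ fresh examples. If at least $m$ fall in the current abstention region, train on the first $m$ of them and use the resulting predictor in that region. Otherwise change nothing.

Given the past and the success of a stage, its training examples are i.i.d. from $P$ conditioned on the region, which is a realizable distribution. The expected new error mass is thus at most $\alpha$ times the expected new coverage. Summing over stages gives $\mathbb E\,e_P\le\alpha$.

Let $r_j$ be the abstention mass after stage $j$. If $r_j\ge1/40$, the next stage succeeds with probability at least $1/2$ by Chebyshev's inequality. The conditional mean of $r_{j+1}$ is then at most $(1-c/2)r_j$. As $r_j$ is nonincreasing,

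$$\mathbb E\big[r_J\,\mathbb I\{r_J\ge1/40\}\big]\le(1-c/2)^J\le1/40.$$

Hence $\mathbb E\,r_J\le1/20$. □

### A.3 Construction of the hard graph

Sections A.3–A.5 prove Theorem 3. Since $\Lambda\le\log\Gamma/c$ and $c\ge\min\{1/2,2/\Gamma\}$, large $\Lambda$ forces large $\Gamma$. Let $k$ be the largest even integer not exceeding $10^{-6}\Lambda$, and set

$$\theta=\frac{160\alpha}{\Gamma k},\qquad\theta_0=\min\{1,16c\}\,\theta,\qquad\sigma=\frac1{\Gamma\theta_0},\qquad M=\lceil2/\alpha\rceil.$$

In *Case I*, $c\ge1/16$ and we put $\pi=\lambda^4$. In *Case II*, $c<1/16$ and we put $\pi=1-8c$. Condition (ii) holds in Case II, so there $\log\Gamma/(2c)\le\Lambda\le\log\Gamma/c$. In both cases, for large $\Lambda$,

$$\alpha\le c/1600,\qquad k\le1/\alpha,\qquad2^{k/2}\ge4/c.\tag{7}$$

Let $N=k+\lceil2\sigma\pi^{-k}\rceil$. For a vertex set $S$, let $\partial S$ be the set of vertices outside $S$ that are adjacent to every member of $S$.

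**Lemma 3.** *We have $N\theta_0\le1/4$, and there is a graph on $N$ vertices with the following properties.*

1. *Every set $S$ of at most $k$ vertices has $|\partial S|\ge\sigma$. For two such sets of equal size, these numbers differ by a factor of at most $3$.*
2. *In Case I, every nonempty set of at most $M$ vertices contains a vertex with at most $\lambda M$ neighbors in that set. In Case II, every set of $j\ge1/\alpha$ vertices contains a vertex nonadjacent to at least $2cj$ of the others.*

*Proof.* Equation (7) gives $10k\le\sigma\le\alpha^{-3}/160$. Hence $N\le3\sigma\pi^{-k}$ and

$$\log(4N)\le3\log(1/\alpha)+k\log(1/\pi).$$

In Case I, put $y=\lambda/\alpha$. Then $\Lambda\le16\min\{\log\Gamma/\log(1/\lambda),\,y\}$, so $y$ is large and

$$k\log(1/\pi)\le10^{-4}\min\{\log\Gamma,\ y\log(1/\lambda)\}.$$

Using $1/\alpha=y/\lambda$ and $\lambda\le1/2$, we obtain

$$\log(4N)\le(5\log y+3+10^{-4}y)\log(1/\lambda)\le\frac{\lambda\log(1/\lambda)}{1920\,\alpha}.\tag{8}$$

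In Case II, put $y=c/\alpha\ge10^4\log\Gamma$. Here $k\log(1/\pi)\le16ck\le10^{-4}\log\Gamma$ and $1/c\le\Gamma$, so

$$\log(4N)\le3\log y+4\log\Gamma\le\frac c{1920\,\alpha}.\tag{9}$$

In both cases, $N\theta_0\le3\pi^{-k}/\Gamma\le1/4$ and $\log(4N)\le1/(1920\alpha)$.

Include each edge independently with probability $\pi$. For $|S|=j\le k$, the count $|\partial S|$ is binomial with mean $(N-j)\pi^j\ge2\sigma$. By Chernoff's bound, it lies between $1/2$ and $3/2$ times its mean, except with probability $2e^{-\sigma/6}$. There are at most $2N^k$ such sets, and $\sigma/6\ge k/(960\alpha)\ge2k\log(4N)$. Property 1 thus fails with probability less than $1/2$.

In Case I, a set of size $j\le M$ that violates Property 2 spans more than $t=\lambda Mj/2$ edges. The binomial tail bound $\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^t$ bounds the probability of this by $(e\lambda^3)^t\le\lambda^{\lambda j/\alpha}$. By Equation (8), this is at most $(4N)^{-j}$.

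In Case II, a violating set of size $j\ge1/\alpha$ spans fewer than $cj^2$ non-edges, while the mean number is at least $2cj^2$. This has probability at most $e^{-cj^2/4}$, which is at most $(4N)^{-j}$ by Equation (9).

In either case, Property 2 fails with probability at most $\sum_{j\ge1}4^{-j}=1/3$. Some graph therefore has both properties. □

### A.4 Learning the hard class without shift

We show that $M-1\le2/\alpha$ examples suffice. Put $\beta=1$ in Case I and $\beta=2c$ in Case II.

On a query $x$, return the known label if $x=*$ or if $x$ occurs in the sample. Otherwise, take the distinct vertices among the training inputs and $x$. Order them by repeatedly deleting a vertex of minimum degree in the remaining induced graph, with a fixed rule for ties. Then proceed as follows.

- If no positive training vertex precedes $x$, answer $0$ with probability $\beta$ and abstain otherwise.
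- If some positive training vertex precedes $x$, abstain when $x$ is adjacent to the first such vertex, and answer $0$ otherwise.

By exchangeability, it suffices to fix $M$ realizable examples and hold out a uniformly random one. The vertex order does not depend on which example is held out. Let $v$ be the first positive vertex, if there is one.

Every answer on a vertex before $v$ is correct, as is every answer if $v$ does not exist. Every answer on a vertex after $v$ is also correct, because positive vertices are pairwise adjacent. The only possible error is at $v$ itself, and only if it occurs once. Thus $\mathbb E\,e_P\le\beta/M$.

In Case I, abstentions occur only on unrepeated later neighbors of $v$. By Property 2 there are at most $\lambda M$ of these. The coverage is at least $1-\lambda=\max\{c,1/2\}$ and the error mass is at most $\alpha/2$, so Equation (1) holds.

In Case II, let $j$ be the number of vertices from $v$ onward, with $j=0$ if $v$ does not exist. If $j\le M/2$, at least $M/2$ examples are repeated, equal to $*$, or preceded by no positive vertex. Each of them is answered with probability at least $2c$. If $j>M/2$, Property 2 gives $v$ at least $2cj\ge cM$ later non-neighbors, all of which are answered. Either way, the coverage is at least $c$ and the error mass is at most $2c/M\le\alpha c$. □

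### A.5 Lower bound under shift

Suppose that a learner with $n\le1/(120\theta)$ examples satisfies Equation (1) for every realizable $P$ and every $Q\in\mathcal Q_\Gamma(P)$. We derive a contradiction, which shows that

$$n_{\mathcal H_G}(\Gamma)>\frac1{120\theta}=\frac{\Gamma k}{19200\,\alpha}.$$

**The distributions.** For a clique $S$ with $|S|\le k$, let $P_S$ have labels $\mathbb I_S$. Give it mass $\theta$ on each vertex of $S$, mass $\theta_0$ on every other vertex, and the remaining mass on $*$. Since $N\theta_0\le1/4$ and $\Gamma k\theta=160\alpha\le c/10$, the mass of $*$ is at least $1/2$.

Let $Q_S$ have density $\Gamma$ on $S$, density $1/\Gamma$ outside $S\cup\partial S$, and the normalizing constant density on $\partial S$. Write $t=P_S(\partial S)$, so that $t\ge\sigma\theta_0=1/\Gamma$. Then

$$\frac t\Gamma\le0.9-\frac{1-t}\Gamma\le Q_S(\partial S)\le1\le\Gamma t.$$

Hence $Q_S\in\mathcal Q_\Gamma(P_S)$. Its mass outside $\partial S$ is at most $c/10+1/\Gamma\le0.6c$.

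**Consequences of the guarantee.** Let $z(S,x)$ be the probability that the learner answers $0$ at $x$ when trained on $P_S$. Let $a(S)$ and $b(S)$ be the averages of $z(S,x)$ over $x\in\partial S$ and over $x\in S$, respectively. Put $p_S=\mathbb E\,C_{Q_S}\ge c$.

The expected mass of correct answers under $Q_S$ is at least $0.9p_S$ and at most $a(S)+0.6c$. Thus

$$a(S)\ge0.3\,p_S\ge0.3\,c.\tag{10}$$

If $|S|\ge k/2$, the expected error mass is at least $\Gamma\theta|S|\,b(S)\ge80\alpha\,b(S)$. It is also at most $\alpha p_S$. Together with Equation (10), this gives

$$a(S)\ge24\,b(S)\qquad\text{for }k/2\le|S|\le k.\tag{11}$$

**Adding one positive vertex.** Let $|S|<k$ and $x\in\partial S$. Every input other than $x$ has the same label under $P_S$ and $P_{S\cup\{x\}}$. It also has the same mass, except that the mass of $*$ is multiplied by a factor of at least $1-2\theta$. A sample from $P_S$ contains $x$ with probability at most $n\theta_0$. Restricting to samples that avoid $x$ gives

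$$z(S\cup\{x\},x)\ge(1-2n\theta)\big(z(S,x)-n\theta_0\big).$$

Let $a_j$ be the average of $z(S,x)$ over all pairs consisting of a $j$-clique $S$ and a vertex $x\in\partial S$. Let $b_j$ be the uniform average of $b(S)$ over $j$-cliques. These collections are nonempty for $j\le k$ by Property 1. The map $(S,x)\mapsto(S\cup\{x\},x)$ is a bijection onto the $(j+1)$-cliques with one distinguished member. Therefore

$$b_{j+1}\ge(1-2n\theta)(a_j-n\theta_0).\tag{12}$$

By Equation (10), $n\theta_0\le16c/120\le a_j/2$. Hence $b_{j+1}\ge a_j/4$.

The quantity $a_{j+1}$ is the average of $a(S)$ over $(j+1)$-cliques with weights $|\partial S|$. By Property 1, it is at least one third of the uniform average. For $k/2\le j<k$, Equation (11) now yields

$$a_{j+1}\ge8\,b_{j+1}\ge2\,a_j.$$

By Equations (7) and (10), $a_k\ge2^{k/2}\cdot0.3c>1$. This is impossible, since $a_k$ is an average of probabilities.

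**The additional assertions.** For $c\ge1/2$ we have $\theta_0=\theta$, so all the $P_S$ share one input marginal. The argument is unchanged if the learner knows it.

Suppose instead that $R_\Gamma\le\alpha$ and $C_\Gamma\ge c$ hold with probability at least $0.9$. On this event, the computation behind Equation (10) shows that the predictor answers $0$ on a fraction at least $0.15$ of $\partial S$. For $|S|=k$, it answers $0$ on a fraction at most $\alpha/(\Gamma k\theta)=1/160$ of $S$. Thus $a_{k-1}\ge0.135$ and $b_k\le0.1+1/160<0.11$. Equation (12), which holds for any learner, gives $b_k\ge\frac{59}{60}\big(0.135-\frac1{120}\big)>0.12$. This contradiction completes the proof of Theorem 3. □

### A.6 Sharp label cost

*Proof of Theorem 1.* We first record a consequence of Section 5. Suppose that $1-c\ge\alpha$, and let $m=n_{\mathcal H}(1)$. For each integer $K\ge8$, there is a learner that uses

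$$O\Big(mK\Big(\frac1c+\frac{\log K}{\log(1/(1-c))}\Big)\Big)\tag{13}$$

examples and satisfies, for every realizable $P$,

$$\mathbb E\,e_P\le128\,\alpha/K,\qquad\mathbb E\,u_P\le112\,\lambda/K.\tag{14}$$

To see this, note that reweighting preserves realizability. If $c\ge0.9$, apply Theorem 2 with $\epsilon=\alpha$ and $\rho=1-c+\alpha\le2\lambda\le\sqrt{1-c}$. If $c<0.9$, first apply Lemma 2, and then Theorem 2 with $\epsilon=\alpha$ and $\rho=0.15\le2\lambda$. In that case, Equation (13) follows from $\log(1/(1-c))\le3c$.

**Upper bound.** Take $K=\lceil256\Gamma\rceil$. Every $Q\in\mathcal Q_\Gamma(P)$ then has $\mathbb E\,C_Q\ge1-\lambda=\max\{c,1/2\}$ and $\mathbb E\,e_Q\le\alpha/2$, so Equation (1) holds. Since $\log(1/(1-c))\ge c$, we obtain

$$\Pi=O\Big(\Gamma\Big(\frac1c+\frac{\log\Gamma}{\log(1/(1-c))}\Big)\Big)\qquad\text{whenever }1-c\ge\alpha.\tag{15}$$

Under (ii), $\Gamma\ge4$ and $\Lambda\asymp\log\Gamma/c$, so this is $O(\Gamma\Lambda)$.

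Under (i), Proposition 1 also gives $n_{\mathcal H}(\Gamma)/n_{\mathcal H}(1)\le100\,\Gamma(1+(1-c)/\alpha)$. For a class excluded from that proposition, one example identifies the target and the ratio is $1$. This settles the case $1-c<\alpha$. For $1-c\ge\alpha$, take the smaller of this bound and Equation (15).

**Lower bound.** For large $\Lambda$, use Theorem 3. If $\Lambda$ is bounded under (ii), then $\Gamma$ is bounded, and $\Pi\ge1$ suffices.

If $\Lambda$ is bounded under (i), take the class $\{0,\mathbb I_{\{x\}}\}$ on a two-point domain. With $n$ examples, the query is an unseen $x$ with probability at most $1/(n+1)$. On that event, abstain if $1-c\ge\alpha$ and guess otherwise. This gives $n_{\mathcal H}(1)\le1/\max\{1-c,\alpha\}\le2/\omega$. Proposition 1 then gives a ratio of at least $\Gamma/200$. □

### A.7 Value of unlabeled data

*Proof of Theorem 4.* The two-point lower bound in Section A.6 holds with both marginals known, and Theorem 3 holds with $P_X$ known. Together with Theorem 1, this proves (a) and the lower bound in (b).

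For the upper bound in (b), Theorem 1 covers $1-c<\alpha$. Otherwise take $K=2048$ in Equations (13) and (14). This gives a learner $\mathcal A$ with $m=O(n_{\mathcal H}(1))$ examples whose expected error and abstention masses are at most $\alpha/16$ and $\lambda/16$ on every realizable distribution.

Use $n=m(\lceil\Gamma\rceil+1)$ labeled source examples. Add unlabeled source inputs to form a pool of size $r$, with empirical input distribution $\hat P$. Let $\hat Q$ be the empirical distribution of $r$ deployment inputs. For a sequence $D$ of $m$ pool inputs with arbitrary binary labels, and for $h\in\mathcal H$, define

$$a_D(x)=\mathbb P\{\mathcal A(D)(x)=\perp\},\qquad e_{D,h}(x)=\mathbb P\{\mathcal A(D)(x)=1-h(x)\},$$

where the probability is over the learner's randomness. Let $\mathcal F$ be the family of all these functions. Among functions $\hat w$ from the pool to $[0,\Gamma]$ with $\mathbb E_{\hat P}\hat w\le2$, choose a minimizer of

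$$\sup_{\phi\in\mathcal F}\big|\mathbb E_{\hat P}[\hat w\phi]-\mathbb E_{\hat Q}\phi\big|.$$

This is a finite linear program. Break ties by a rule that depends only on $(\hat P,\hat Q)$.

Let $w=dQ_X/dP_X$, and let $d$ be the VC dimension of $\mathcal H$. There are at most $(2r)^m$ choices of indices and labels for $D$. For each choice, the associated functions are independent of the other pool inputs and of the deployment inputs. By Sauer's lemma, they have at most $1+(r+1)^d$ restrictions to any $r$ points. The at most $m$ inputs in $D$ affect a weighted empirical mean by $O(\Gamma m/r)$. Symmetrization, the bounded-differences inequality, and a union bound over the choices therefore give

$$\mathbb E\sup_{\mathcal F}\big|\mathbb E_{\hat P}[w\phi]-\mathbb E_Q\phi\big|+\mathbb E\sup_{\mathcal F}\big|\mathbb E_{\hat Q}\phi-\mathbb E_Q\phi\big|=O\Big(\Gamma\sqrt{\frac{(m+d)\log r}r}\Big).$$

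By Chebyshev's inequality, $w$ is feasible for the program except with probability $\Gamma/r$. The triangle inequality now shows that

$$\xi_r:=\mathbb E\sup_{\mathcal F}\big|\mathbb E_{\hat P}[\hat w\phi]-\mathbb E_Q\phi\big|\longrightarrow0\qquad\text{as }r\to\infty,$$

uniformly in $P$ and $Q$.

Given $(\hat P,\hat Q)$, the labeled examples are a uniform sample without replacement from the pool. Their law is within total variation $n^2/r$ of an i.i.d. sample from $\hat P$, labeled by the target. Apply the sampler of Lemma 1 to them, with $V=\hat w/\Gamma$ and $K=\lceil\Gamma\rceil$, and train $\mathcal A$ on its $m$ outputs.

Under i.i.d. sampling, these outputs come from the realizable distribution $\hat P[V]$, whose density with respect to $\hat P$ is at least $\hat w/3$. Since $0\le\mathbb E_{\hat P}[\hat w\phi]\le2$ for every $\phi\in\mathcal F$, it follows that

$$\mathbb E\,e_Q\le\frac{3\alpha}{16}+\frac{2n^2}r+\xi_r,\qquad1-\mathbb E\,C_Q\le\frac{3\lambda}{16}+\frac{2n^2}r+\xi_r.$$

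For sufficiently large $r$, these are at most $\alpha/2$ and $\lambda$. Equation (1) then holds with $n=O(\Gamma\,n_{\mathcal H}(1))$ labels. □
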